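# Ledoit-Wolf linear shrinkage with an unknown regression mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Oriol and Miot extended Ledoit-Wolf linear shrinkage to observations with an unknown constant mean. We ask how many unknown mean parameters the method can tolerate. The mean of $n$ non-Gaussian observations of dimension $p$ follows a linear model with $k$ regressors, which leaves $N=n-k$ residual degrees of freedom. Replacing $n$ by $N$ in the usual formulas gives the wrong shrinkage. We construct an estimator that converges to the oracle for every design with $N\to\infty$, in any dimension. For every balanced design and every $p\ge N$, we determine two minimax rates up to a logarithmic factor: that of the regret, and that of the eigenvalue dispersion which governs the shrinkage intensity. A sharp threshold appears at $N=\sqrt{2n}$. If $N\ge(1+\eta)\sqrt{2n}$, both rates are $1/n$, as with a known mean. If $N(N+1)\le2n$, then for almost every design no estimator of the dispersion is consistent uniformly in $p$.

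## 1. Introduction and related work

The estimator of Ledoit and Wolf [1] averages the sample covariance with a multiple of the identity. It assumes a known mean. Oriol and Miot [2] treated an unknown constant mean. They justified the rule of replacing $n$ by $n-1$, and found that an estimator built on an exactly unbiased variance estimate performs better in simulations.

In many applications far more than one mean is removed. Examples are a pooled covariance over many small classes, a panel with fixed effects, or the noise covariance of a large linear model. The residuals are then dependent. For Gaussian errors, a rotation turns them into $n-k$ independent observations. For other errors this fails, and fluctuations in the lengths of the error vectors can imitate a spread in the population eigenvalues.

We therefore ask: for which designs can the shrinkage intensity still be estimated, and at what rate? The answer is given by the spectrum of one operator attached to the design. For balanced designs, the mean can absorb all but about $\sqrt{2n}$ degrees of freedom without changing the rate.

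The guarantees for linear shrinkage in [1–5] concern identically distributed observations. For a constant mean, unbiased estimators of $\operatorname{tr}\Sigma^2$ are given in [6,7]. Versions for linear models, based on Hadamard powers of the residual projection, appear in [8]. The sufficiency half of our Theorem 3 is a computation of that kind, and we do not claim it as new. Nonlinear shrinkage of residual covariances under elliptical errors is studied in [9]. To our knowledge, minimax rates as a function of the design have not been obtained before.

Our method has two sources. The weights of the estimator follow Rao's minimum norm principle for variance components [10]. The condition $N(N+1)/2\ge n$ is known there as the dimension count for estimating individual error variances; see [11], and [12] for related identification questions. The lower bound exploits the confusion between row and column covariances, discussed in [13,14]. Dickey's two representations of the matrix $t$ distribution [15] are an exact instance of it. We prove an additive version with a total variation bound, by the duality method for Markov processes [16, Section 4.4].

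## 2. Notation, definitions and hypotheses

**Notation 1.** We observe the $p\times n$ matrix
$$X=BZ+Y .$$
The design $Z\in\mathbb R^{k\times n}$ is known and has rank $k$, and $B\in\mathbb R^{p\times k}$ is unknown. The columns $y_1,\dots,y_n$ of $Y$ are iid and centered, with covariance $\Sigma\ne0$. We assume $p\ge2$ and $N=n-k\ge2$, and set
$$M=I_n-Z^\top(ZZ^\top)^{-1}Z,\qquad h=\max_iM_{ii},\qquad S=XMX^\top/N .$$
The residuals $\tilde x_i$ are the columns of $XM=YM$. We write $M=VV^\top$, where $V\in\mathbb R^{n\times N}$ has orthonormal columns and rows $v_i^\top$. The setting of [2] is $Z=(1,\dots,1)$.

**Notation 2.** As in [1,2], $p\times p$ matrices carry the inner product $\langle A,A'\rangle=\operatorname{tr}(AA'^\top)/p$ and its norm $\|\cdot\|$. For matrices of any size, $A\bullet A'=\operatorname{tr}(AA'^\top)$ and $|A|^2=A\bullet A$. The Hadamard product is $\circ$, and $\mathrm{Sym}_N$ is the space of symmetric $N\times N$ matrices. Positive constants $c,C$ depend only on the constants in the assumptions in force.

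**Definition 1** (*Scalars and oracle*). Let
$$\mu=\langle\Sigma,I\rangle,\qquad \alpha^2=\|\Sigma-\mu I\|^2,\qquad \beta^2=\mathbb E\|S-\Sigma\|^2,$$
$$s=\operatorname{tr}\Sigma^2,\qquad \kappa=\mathbb V[|y_1|^2]-2s,\qquad m=\langle S,I\rangle,\qquad d^2=\|S-mI\|^2 .$$
The oracle is the orthogonal projection of $\Sigma$ on the span of $I$ and $S$:
$$\Sigma^{**}=\mu I+\frac{\alpha_2}{d^2}(S-mI),\qquad \alpha_2=\langle S,\Sigma-\mu I\rangle,$$
with the convention $0/0=0$.

For any $\hat S$ in this span, the *regret* $\|\hat S-\Sigma\|^2-\|\Sigma^{**}-\Sigma\|^2$ equals $\|\hat S-\Sigma^{**}\|^2$. Since $d^2$ is observed and $\mathbb E\alpha_2=\alpha^2$, choosing the intensity amounts to estimating the dispersion $\alpha^2=s/p-\mu^2$.

**Assumption 1.** For every unit vector $u$, $\mathbb E(u^\top y_1)^8\le K_1\mu^4$.

This strengthens the eighth moment condition of [1,2] by requiring it in every direction. Their other two assumptions, on $p/n$ and on products of four coordinates, are not used.

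**Assumption 2** (*Balanced design*). $h\le K_2N/n$.

The $M_{ii}$ average $N/n$, so this says that none of them is much larger than the average. It holds for all designs with $k/n$ bounded away from 1. We use it only where it is stated.

**Definition 2** (*Spectrum of the design*). Let
$$\mathcal L=\{A\in\mathrm{Sym}_n:\ A=MAM,\ \operatorname{tr}A=0\},\qquad D=\dim\mathcal L=\tfrac12N(N+1)-1 .$$
Let $T$ be the symmetric operator on $\mathcal L$ with $A\bullet TA=\sum_iA_{ii}^2$. Let $A_1,\dots,A_D$ be an orthonormal eigenbasis, with eigenvalues $\tau_j\in[0,1]$, and let $q=\dim\ker T$. For $x>0$, define
$$J(x)=\min_{\lambda\in\mathbb R}\Bigg\{\sum_{j=1}^D\Big(\frac{1-\lambda\tau_j}{1+x\tau_j}\Big)^2+\frac{\lambda^2}{x^2}\Bigg\}.$$

The number $J(p)$ will measure the information on $\alpha^2$ when $\kappa$ is unknown. The function $J$ is nonincreasing, tends to $q$ at infinity, and satisfies $J(x/\ell)\le\ell^2J(x)$ for $\ell\ge1$. The nonzero $\tau_j$ are the nonzero eigenvalues of the $n\times n$ matrix $(M_{il}^2-M_{ii}M_{ll}/N)_{il}$.

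## 3. Theoretical results

The proofs are in the Appendix. Throughout,
$$\varepsilon^2=\frac hN+\frac1{pN},\qquad \omega=1+\frac Np+Nh\le2N .$$
The first lemma controls $m$ and $\alpha_2$.

**Lemma 1.** *Under Assumption 1, for every deterministic $W\in\mathrm{Sym}_p$, we have $\mathbb E\langle S-\Sigma,W\rangle^4\le C\mu^4\|W\|_{\rm op}^4\,\varepsilon^4$.*

To estimate $s$, we use the statistics
$$\hat s_f=\frac12\sum_{j=1}^Df_j\,(A_j\bullet X^\top X)^2,\qquad f\in\mathbb R^D,$$
which depend only on the residuals.

**Lemma 2.** *Under Assumption 1, $\mathbb E\hat s_f=s\sum_jf_j+\frac\kappa2\sum_jf_j\tau_j$, and*
$$\mathbb V[\hat s_f]\le C\mu^4p^2\sum_jf_j^2\big(\omega+(p+N)\tau_j+p^2\tau_j^2\big)\le C\mu^4p^2\,\omega\sum_jf_j^2(1+p\tau_j)^2 .$$

Balancing this variance against the bias gives weights that depend only on $M$ and $p$.

**Definition 3** (*Final estimator*). Let $w_j=\omega^{-1}(1+p\tau_j)^{-2}$ and
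$$\nu=\min_\lambda\Big\{\sum_jw_j(1-\lambda\tau_j)^2+\frac{\lambda^2}{p^2}\Big\},\qquad\text{attained at}\quad\lambda_*=\frac{\sum_jw_j\tau_j}{p^{-2}+\sum_jw_j\tau_j^2}.$$
With $f_j=w_j(1-\lambda_*\tau_j)/\max(1,\nu)$, set
$$a^2=(\hat s_f/p-m^2)_+,\qquad a_u^2=\min(a^2,d^2),\qquad S^*=mI+\frac{a_u^2}{d^2}(S-mI).$$

The number $\nu$ acts as an effective sample size. It satisfies $q/\omega\le J(p)/\omega\le\nu\le D/\omega$.

**Lemma 3.**

*(i) We have $q=\frac12N(N+1)-\operatorname{rank}(M\circ M)\ge\big(\frac12N(N+1)-n\big)_+$, with equality for Lebesgue-almost every $Z$.*

*(ii) For every design, $(1+\nu)^{-1}\le C\big(N^{-1}+\min(1,p^2/N^4)\big)$.*

*(iii) Under Assumption 2, if $p\ge N$, then $(1+\nu)^{-1}\le C\big(n^{-1}+(1+J(p))^{-1}\big)$.*

**Theorem 1.** *Under Assumption 1, for every design and every dimension,*
$$\mathbb E(a^2-\alpha^2)^2\le\frac{C\mu^4}{1+\nu},\qquad \mathbb E\|S^*-\Sigma^{**}\|^2\le C\mu^2\Big(\frac hN+\min\Big\{\frac{N}{p(1+\nu)},\frac1{\sqrt{1+\nu}}\Big\}\Big).$$

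In particular, the asymptotic optimality proved in [2, Theorems 3 and 4] extends to all designs with $n-k\to\infty$.

**Corollary 1.** *Under Assumption 1, for every design, the expected regret of $S^*$ is at most $C\mu^2/\sqrt N$. If $p\ge N$, it is at most $C\mu^2/N$.*

We now turn to lower bounds. Fix $K_1\ge1000$, and let $\mathcal P$ be the set of error laws that satisfy Assumption 1 with $\mu\le2$.

**Definition 4** (*Minimax risks*). For a given design and dimension,
$$\mathcal R_\alpha=\inf_{\hat a}\sup_{B,\mathcal P}\mathbb E(\hat a-\alpha^2)^2,\qquad \mathcal R_S=\inf_{\hat\rho_1,\hat\rho_2}\sup_{B,\mathcal P}\mathbb E\|\hat\rho_1I+\hat\rho_2S-\Sigma^{**}\|^2,$$
where $\hat a,\hat\rho_1,\hat\rho_2$ are arbitrary measurable functions of $X$.

For $U\in\mathrm{Sym}_p$ and $W\in\mathrm{Sym}_N$ with $\|U\|_{\rm op}+\|W\|_{\rm op}<1$, let $\varphi_{U,W}$ be the centered Gaussian law on $\mathbb R^{p\times N}$ with covariance $I+U\otimes I_N+I_p\otimes W$. Let $(U_t)$ and $(W_t)$ be independent standard Brownian motions in $(\mathrm{Sym}_p,\bullet)$ and $(\mathrm{Sym}_N,\bullet)$. Let $\sigma$ and $\sigma'$ be the first times at which their operator norms reach $1/8$.

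The next lemma moves a random perturbation of the covariance from the variables to the observations.

**Lemma 4** (*Row-column duality*). *Let $p\ge N$, $t>0$ and $\|W\|_{\rm op}\le1/8$, and put $\pi_t=2\cdot9^pe^{-1/(512t)}$. Then $\mathbb P(\sigma\le t)\le\pi_t$, $\mathbb P(\sigma'\le t)\le\pi_t$, and*
$$d_{\rm TV}\big(\mathbb E\,\varphi_{U_{t\wedge\sigma},\,W},\ \mathbb E\,\varphi_{0,\,W+W_{t\wedge\sigma'}}\big)\le Ctp^2N^2\pi_t .$$

This leads to our main result.

**Theorem 2** (*Minimax rates*). *Let $p\ge N$ and $\ell=1+\log n$. For every design satisfying Assumption 2,*
$$c\Big(\frac1n+\frac1{1+J(p/\ell)}\Big)\le\mathcal R_\alpha\le C\Big(\frac1n+\frac1{1+J(p)}\Big),$$
$$c\Big(\frac1n+\frac{N/p}{1+J(p/\ell)}\Big)\le\mathcal R_S\le C\Big(\frac1n+\frac{N/p}{1+J(p)}\Big).$$
*The upper bounds are attained by $a^2$ and $S^*$, and exceed the lower bounds by a factor of at most $C\ell^2$. The lower bound on $\mathcal R_\alpha$ holds without Assumption 2.*

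The logarithm does not affect the following threshold.

**Corollary 2** (*Threshold at $\sqrt{2n}$*).

*(i) If $N-\sqrt{2n}\to\infty$, then $\mathcal R_\alpha\to0$, uniformly over all designs and all $p$.*

*(ii) Under Assumption 2, if $p\ge N\ge(1+\eta)\sqrt{2n}$ with $0<\eta\le1$, then $\mathcal R_\alpha$ and $\mathcal R_S$ lie between $c/n$ and $C/(\eta n)$.*

*(iii) If $N(N+1)\le2n$, then for almost every $Z$ we have $\mathcal R_\alpha\ge c$ for all large enough $p$.*

Above the threshold there is also a closed form, which generalizes the estimator LW_u of [2].

**Proposition 1** (*Unbiased version*). *Suppose that $q\ge1$ and that Assumption 1 holds. Take $f_j=\mathbf 1_{\tau_j=0}/q$, and let $\varrho=(|\tilde x_i|^2)_{i\le n}$. Then, with $^+$ the Moore–Penrose inverse,*
$$\hat s_f=\frac{N^2\operatorname{tr}S^2-\varrho^\top(M\circ M)^+\varrho}{2q},$$
*and $b^2=\|S\|^2-\hat s_f/p$ is unbiased for $\beta^2$. If $q\ge\omega$, Theorem 1 holds for these weights with $q/\omega$ in place of $\nu$. For a constant mean and $n\ge4$, the resulting estimator is LW_u.*

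The approach of [2] starts from an unbiased estimator of $\beta^2$. Our last theorem says exactly when one exists. Let
$$H_2=\sum_iM_{ii}^2,\qquad H_4=\sum_{i,l}M_{il}^4,\qquad \Delta=H_4-\frac{3H_2^2}{N(N+2)} .$$

**Theorem 3.** *We have $\Delta\ge0$, with equality if and only if $\sum_i(v_i^\top u)^4$ is constant on the unit sphere of $\mathbb R^N$. A function of the residuals that is unbiased for $\beta^2$ on $\mathcal P$ exists if and only if $\Delta>0$.*

The exceptional designs are thus the weighted spherical 4-designs [17], with points $\pm v_i/|v_i|$ and weights $|v_i|^4$. For a constant mean and $n=3$, these points form a regular hexagon. This is why an unbiased estimator such as that of [2] needs four observations.

## 4. Results on specific designs

The results of this section are analytical. No simulations are reported.

### 4.1. Many small groups

The degrees of freedom rule estimates $\beta^2$ by $\bar b^2=N^{-2}\sum_i\|\tilde x_i\tilde x_i^\top-S\|^2$. Suppose that $\mu=1$ and that $p,N,n$ have the same order, and put $\theta^2=\mathbb V[|y_1|^2/p]$. Under Assumption 1, the moment identities (2) of the Appendix give
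$$\beta^2=\frac p{N^2}(N+\theta^2H_2)+O(1/n),\qquad \mathbb E\bar b^2=\frac p{N^2}(H_2+\theta^2H_4)+O(1/n).$$
Suppose that each group of three observations has its own mean. The two leading terms are then $\frac pN(1+\frac23\theta^2)$ and $\frac pN(\frac23+\frac13\theta^2)$. So the rule is wrong at first order, and no constant factor corrects it for all $\theta^2$. By Corollary 1, the regret of $S^*$ is $O(1/n)$.

### 4.2. Mutually unbiased bases

If $N$ is a power of 4, then $\mathbb R^N$ contains $N/2+1$ orthonormal bases whose mutual inner products are $\pm N^{-1/2}$ [18]. Take as $v_i$ these $n=N(N+2)/2$ vectors, multiplied by $\sqrt{N/n}$. The design is balanced, and $N=\sqrt{2n+1}-1$.

Here $H_2=N^2/n$ and $H_4=\frac32N^4/n^3$, so $\Delta=0$. All the $\tau_j$ then equal $2H_2/(N(N+2))=N^2/n^2\ge1/n$. Taking $\lambda=1/\tau_1$ gives $J(x)\le(n/x)^2$. For $p=\lceil n\ell\rceil$, Theorem 2 yields
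$$\mathcal R_\alpha\ge c,\qquad \mathcal R_S\ge\frac c{\sqrt n\,\log n}.$$
At the same $n$ and $p$, any balanced design with one percent more residual degrees of freedom has both risks of order $1/n$.

### 4.3. Gaussian regressors

Below the threshold, a random design retains some information when $p$ is moderate.

**Proposition 2.** *Let $Z$ have iid standard Gaussian entries. Suppose that $\log n=o(N)$, $N^2\log n=o(n)$ and $p\ge n$. With probability tending to one,*
$$\frac c{\ell^2}\min\Big(1,\frac{p^2}{nN^4}\Big)\le\mathcal R_\alpha\le C\min\Big(1,\frac{p^2}{nN^4}\Big).$$

For $p=n$, the dispersion can therefore be estimated consistently as soon as $N\gg n^{1/4}$. No polynomial rate is possible if $N=O(n^{1/4})$.

## 5. Conclusion

Linear shrinkage can be made asymptotically optimal under any linear model for the mean, provided that $n-k\to\infty$. Its accuracy depends on the design through more than the number of degrees of freedom. For balanced designs and $p\ge N$, it is determined by $J$ up to a logarithmic factor, and the rate is that of a known mean down to $n-k\approx\sqrt{2n}$.

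We have not closed the factor $\ell^2$ in Theorem 2. Nor have we obtained matching bounds for unbalanced designs or for $p<N$.

## Appendix

In the proofs of the upper bounds we take $\mu=1$, by scaling. Let $G=Y^\top Y$. For $A=MAM$ we have $A\bullet X^\top X=A\bullet G$. Assumption 1 gives
$$\|\Sigma\|_{\rm op}\le C,\qquad p\le s\le Cp,\qquad \mathbb E|y_1|^8\le Cp^4,\qquad \mathbb EG_{12}^4\le Cp^2,\qquad|\kappa|\le Cp^2 .$$
We also use $N^2/2\le D\le N^2$.

The entries $G_{il}$, $i\le l$, are uncorrelated. Hence, for every $A\in\mathrm{Sym}_n$,
$$\mathbb E(A\bullet G)^2=(\operatorname{tr}A)^2(\operatorname{tr}\Sigma)^2+2s|A|^2+\kappa\sum_iA_{ii}^2.\tag{1}$$
The projection of $e_ie_i^\top$ on $\mathcal L$ is $P_i=Me_ie_i^\top M-M_{ii}M/N$, and $T=\sum_iP_i\otimes P_i$. So $\sum_j\tau_j=(1-1/N)H_2\le Nh$, and (1) gives
$$\begin{aligned}
\mathbb E\sum_i|\tilde x_i|^4&=H_2(\operatorname{tr}\Sigma)^2+2H_2s+H_4\kappa,\\
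\mathbb E(N\operatorname{tr}S)^2&=N^2(\operatorname{tr}\Sigma)^2+2Ns+H_2\kappa,\\
\mathbb E\sum_j(A_j\bullet G)^2&=2Ds+(1-1/N)H_2\kappa .
\end{aligned}\tag{2}$$
Finally, we expand $N^2\operatorname{tr}S^2=|MGM|^2$ on the orthonormal basis $M/\sqrt N,A_1,\dots,A_D$. This gives
$$d^2=\frac1{pN^2}\sum_j(A_j\bullet G)^2+\Big(\frac pN-1\Big)m^2.\tag{3}$$

*A.1. Proof of Lemma 1*

Let $\|W\|_{\rm op}\le1$. We have
$$pN\langle S-\Sigma,W\rangle=\sum_iM_{ii}(y_i^\top Wy_i-\operatorname{tr}W\Sigma)+2\sum_i\sum_{l<i}M_{il}\,y_i^\top Wy_l .$$
By the inequalities of Burkholder and Minkowski, martingale differences satisfy $\|\sum_i\xi_i\|_{L^4}^2\le C\sum_i\|\xi_i\|_{L^4}^2$. We apply this once to the first sum and twice to the second. Since $\|y_1^\top Wy_1\|_{L^4}\le Cp$ and $\|y_1^\top Wy_2\|_{L^4}\le C\sqrt p$, the squared $L^4$ norm is at most
$$C(p^2H_2+p|M|^2)\le C(p^2Nh+pN)=Cp^2N^2\varepsilon^2 .$$

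*A.2. Proof of Lemma 2*

The mean follows from (1). In this proof $a,b,c,d$ are sample indices. Put $Q_{abcd}=\sum_jf_j(A_j)_{ab}(A_j)_{cd}$ and $F_i=\sum_jf_j^2\tau_j^i$ for $i=0,1,2$. Since $\sum_a(A_j)_{aa}(A_l)_{aa}=\tau_j\mathbf 1_{j=l}$,
$$\sum Q_{abcd}^2=F_0,\qquad\sum Q_{aacd}^2=F_1,\qquad\sum Q_{aacc}^2=F_2 .$$

Call a kernel $\phi$ of $r\le4$ variables *degenerate* if its mean in each argument is zero. Terms with different index sets are then orthogonal, so
$$\mathbb E\Big(\sum\nolimits^*u_{a_1\dots a_r}\phi(y_{a_1},\dots,y_{a_r})\Big)^2\le r!\ \mathbb E\phi^2\sum\nolimits^*u_{a_1\dots a_r}^2,\tag{4}$$
where $\sum^*$ runs over distinct indices.

Let $g_a=|y_a|^2-p$. As $\operatorname{tr}A_j=0$, we have $2\hat s_f=E_1+2E_2+E_3$, where
$$E_1=\sum_{a,c}Q_{aacc}g_ag_c,\qquad E_2=\sum_a\sum_{c\ne d}Q_{aacd}g_aG_{cd},\qquad E_3=\sum_{a\ne b}\sum_{c\ne d}Q_{abcd}G_{ab}G_{cd}.$$

*First term.* Separating $a=c$ from $a\ne c$, (4) gives $\mathbb V[E_1]\le Cp^4F_2$.

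*Second term.* Let $\gamma=\mathbb E[g_1y_1]$ and $u_d=\sum_{a\ne d}Q_{aaad}$. Then
$$E_2=\sum\nolimits^*Q_{aacd}\,g_aG_{cd}+2\sum\nolimits^*Q_{aaad}(g_ay_a-\gamma)^\top y_d+2\sum_du_d\,\gamma^\top y_d .$$
The first two kernels are degenerate, with second moments at most $Cp^3$. By Cauchy–Schwarz in each direction, $|\gamma|\le Cp$, so $\mathbb E(\gamma^\top y_1)^2\le Cp^2$.

The matrix $Q^{(a)}=(Q_{aacd})_{cd}$ satisfies $Q^{(a)}=Q^{(a)}M$. Therefore
$$\Big|\sum_aQ^{(a)}e_a\Big|\le\sum_a|Q^{(a)}|\sqrt{M_{aa}}\le\sqrt{NF_1}.$$
The vector $u$ differs from $\sum_aQ^{(a)}e_a$ by $(Q_{dddd})_d$, so $|u|^2\le4NF_1$. Hence $\mathbb V[E_2]\le Cp^2(p+N)F_1$.

*Third term.* Sorting by the number of shared indices,
$$E_3=\sum\nolimits^*Q_{abcd}G_{ab}G_{cd}+4\sum\nolimits^*Q_{abac}G_{ab}G_{ac}+2\sum\nolimits^*Q_{abab}G_{ab}^2 .$$
The first kernel is degenerate. For the other two we write
$$G_{ab}G_{ac}=y_b^\top(y_ay_a^\top-\Sigma)y_c+y_b^\top\Sigma y_c,$$
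$$G_{ab}^2-s=(y_ay_a^\top-\Sigma)\bullet(y_by_b^\top-\Sigma)+(y_a^\top\Sigma y_a-s)+(y_b^\top\Sigma y_b-s).$$
The first term on each right side is degenerate. These three degenerate kernels have second moments at most $\mathbb EG_{12}^4$, so they contribute at most $Cp^2F_0$ to the variance. Up to a constant, what remains of $E_3$ is
$$4\sum_{b\ne c}R'_{bc}\,y_b^\top\Sigma y_c+4\sum_bR'_{bb}(y_b^\top\Sigma y_b-s),\qquad R'_{bc}=\sum_{a\notin\{b,c\}}Q_{abac}.$$
Since $\operatorname{tr}\Sigma^4\le Cp$, its variance is at most $Cp|R'|^2+Cp^2\sum_b(R'_{bb})^2$.

Let $R=\sum_jf_jA_j^2$. Its entries are $\sum_aQ_{abac}$, so $|R-R'|^2\le4F_0$. On the $N^2$-dimensional space of all matrices $A=MAM$, the map $A\mapsto AR$ has squared Hilbert–Schmidt norm $N|R|^2$. Hence
$$|R|^2=\sum_jf_j\,A_j\bullet(A_jR)\le\sqrt{F_0}\,\sqrt N\,|R|,$$
that is, $|R|^2\le NF_0$. Moreover $R=MR$ gives $R_{bb}^2\le M_{bb}|Re_b|^2$, so $\sum_bR_{bb}^2\le NhF_0$. Altogether,
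$$\mathbb V[E_3]\le C(p^2+pN+p^2Nh)F_0=Cp^2\omega F_0 .$$

Adding the three bounds proves the first inequality. The second follows from $p+N\le\omega p$.

*A.3. Proof of Lemma 3*

(i) The kernel of $T$ consists of the symmetric matrices $A=MAM$ with zero diagonal. Among all symmetric $A=MAM$, it is the orthogonal complement of the matrices $Me_ie_i^\top M$. Their Gram matrix is $M\circ M$, which gives the formula for $q$ and the inequality.

The minors of $M\circ M$ are rational in $Z$. It therefore suffices to find one design for which the $v_iv_i^\top$ span a space of dimension $\min(n,N(N+1)/2)$. This dimension is unchanged when an invertible matrix is applied to all the $v_i$. List the basis vectors of $\mathbb R^N$, then their pairwise sums, then arbitrary vectors, and keep the first $n$. This gives the required design.

(ii) We may assume $p\le D$. Write $T=T'+T''$, where $T'$ collects the terms $P_i\otimes P_i$ with $M_{ii}>4N/D$. There are at most $D/4$ such terms, and
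$$\operatorname{tr}T''\le\frac{4N}D\sum_iM_{ii}\le8 .$$
So $T''$ has at most $D/4$ eigenvalues above $32/D$. It follows that at least $D/2$ of the $\tau_j$ are at most $32/D$.

If $\lambda\le D/64$, each of these indices has $1-\lambda\tau_j\ge1/2$ and $1+p\tau_j\le33$. If $\lambda>D/64$, then $\lambda^2/p^2\ge cD^2/p^2$. Hence
$$\nu\ge c\min(D/\omega,\,D^2/p^2)\ge c\min(N,\,N^4/p^2).$$

(iii) Here $\omega\le2+K_2N^2/n$. If $n\ge D/2$, then $\omega\le C$ and $\nu\ge cJ(p)$. Otherwise $q\ge D/2$, and $1/\nu\le2\omega/D\le C/n$.

*A.4. Proof of Theorem 1*

Put $r=1/(1+\nu)$. From $\nu\le D/\omega$ and $\omega\le2N$, we get
$$\varepsilon^2\le\omega/N^2\le2r.\tag{5}$$

*A.4.1. The dispersion.* The equation for $\lambda_*$ reads $\sum_jw_j\tau_j(1-\lambda_*\tau_j)=\lambda_*/p^2$. It implies $\nu=\sum_jw_j(1-\lambda_*\tau_j)$. With $\bar\nu=\max(1,\nu)$, we deduce
$$\sum_jf_j=\frac\nu{\bar\nu},\qquad\sum_j\frac{f_j^2}{w_j}+p^2\Big(\sum_jf_j\tau_j\Big)^2=\frac\nu{\bar\nu^2}\le2r .$$
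Also $(1-\nu/\bar\nu)^2\le2r$. Lemma 2 then gives
$$\mathbb E(\hat s_f-s)^2\le Cp^2r.\tag{6}$$
The function $x\mapsto(s/p-x^2)_+$ is $2\sqrt{s/p}$-Lipschitz. Hence $|a^2-\alpha^2|\le|\hat s_f-s|/p+C|m-1|$. The first claim follows from (5), (6) and Lemma 1.

*A.4.2. A pointwise bound.* By orthogonality,
$$\|S^*-\Sigma^{**}\|^2=(m-1)^2+\Lambda,\qquad\Lambda=(a_u^2-\alpha_2)^2/d^2 .$$
Let $\xi=|a^2-\alpha^2|+|\alpha_2-\alpha^2|$. By the first claim and Lemma 1, $\mathbb E\xi^2\le Cr$.

Cauchy–Schwarz gives $|\alpha_2|\le\alpha d$. Thus $d^2\ge2\alpha_2-\alpha^2\ge\alpha^2-2\xi$. It follows that $|a_u^2-\alpha^2|\le2\xi$, and so $\Lambda\le9\xi^2/d^2$. It also follows that $\Lambda\le2d^2+2\alpha^2\le4d^2+4\xi$. Separating the cases $d^2\ge\xi$ and $d^2<\xi$, we obtain
$$\Lambda\le9\min(\xi,\ \xi^2/d^2).\tag{7}$$
In particular $\mathbb E\Lambda\le C\sqrt r$.

*A.4.3. The faster bound.* We show that $\mathbb E\Lambda\le C(\varepsilon^2+Nr/p)$. Let $\mathcal B=\{d^2<p/(8N)\}$. By (7),
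$$\mathbb E\Lambda\le CNr/p+C\sqrt{r\,\mathbb P(\mathcal B)} .$$

If $p\ge2N$, then (3) gives $d^2\ge pm^2/(2N)$. So $\mathcal B\subset\{m<1/2\}$, and $\mathbb P(\mathcal B)\le C\varepsilon^4$ by Lemma 1. This proves the claim in that case.

If $p<2N$, we apply Lemma 2 with $f\equiv1$, together with Lemma 1, to (3). Since $\sum_j\tau_j^2\le\sum_j\tau_j\le\omega$, this gives $\mathbb V[d^2]\le C\omega/N^2\le Cr$. By (1), $\mathbb E(A_j\bullet G)^2\ge2p(1-\tau_j)$. Therefore
$$\mathbb Ed^2\ge\frac{2(D-N)}{N^2}+\Big(\frac pN-1\Big)(1+\mathbb V[m])\ge\frac{p-C}N .$$
For $p$ above a constant, Chebyshev's inequality gives $\mathbb P(\mathcal B)\le C(N/p)^2r$, which proves the claim. For bounded $p$, the claim follows from $\mathbb E\Lambda\le C\sqrt r$ and $r\ge1/(2N^2)$.

Finally, $\mathbb E(m-1)^2\le C\varepsilon^2$, and (5) gives $1/(pN)\le2\min(Nr/p,\sqrt r)$. This completes the proof.

*A.5. Proof of Corollary 1*

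If $p<N$, Lemma 3(ii) gives $r\le C/N$. If $p\ge N$, it gives $r\le C(1/N+p/N^2)$, so that $Nr/p\le C/N$. In both cases we conclude with Theorem 1 and $h\le1$.

*A.6. Proof of Lemma 4*

For a unit vector $u$, the process $u^\top U_tu$ is a standard real Brownian motion. The unit sphere has a $1/4$-net with at most $9^p$ points, and $\|U_t\|_{\rm op}$ is at most twice the maximum of $|u^\top U_tu|$ on this net. The reflection principle gives $\mathbb P(\sigma\le t)\le\pi_t$. The same argument applies to $\sigma'$, as $N\le p$.

The Fourier transform of $\varphi_{U,W}$ at $\Theta\in\mathbb R^{p\times N}$ is
$$\exp\Big(-\tfrac12\big(|\Theta|^2+U\bullet\Theta\Theta^\top+W\bullet\Theta^\top\Theta\big)\Big).$$
The Laplacian in $U$ multiplies it by $\frac14|\Theta\Theta^\top|^2$. The Laplacian in $W$ multiplies it by $\frac14|\Theta^\top\Theta|^2$. These two factors are equal.

Fix a Borel set $\mathcal A$. The smooth function $(U,W)\mapsto\varphi_{U,W}(\mathcal A)$ thus has the same Laplacian $\psi$ in both variables. This $\psi$ is one quarter of the integral over $\mathcal A$ of a sum of $p^2N^2$ fourth-order partial derivatives of the density. If $\|U\|_{\rm op}+\|W\|_{\rm op}\le1/2$, the density is a convolution with $\mathcal N(0,I/2)$. Each of these derivatives then has $L^1$ norm at most an absolute constant. So $|\psi|\le Cp^2N^2$ on this region.

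Let $F(t',t'')=\mathbb E\,\varphi_{U_{t'\wedge\sigma},\,W+W_{t''\wedge\sigma'}}(\mathcal A)$. Dynkin's formula and independence give
$$\partial_1F=\tfrac12\mathbb E[\mathbf 1_{t'<\sigma}\,\psi],\qquad\partial_2F=\tfrac12\mathbb E[\mathbf 1_{t''<\sigma'}\,\psi],$$
where $\psi$ is evaluated at the same stopped point in both formulas. Both derivatives are continuous, since $\sigma$ and $\sigma'$ have no atoms. For $t',t''\le t$, they differ by at most $Cp^2N^2\pi_t$. Integrating along the segment $t'+t''=t$ gives $|F(t,0)-F(0,t)|\le Ctp^2N^2\pi_t$.

*A.7. Proof of Theorem 2*

The upper bounds follow from Theorem 1 and Lemma 3(iii).

For the lower bounds we use only mixtures of centered Gaussian laws whose covariances have spectrum in $[3/4,5/4]$. They belong to $\mathcal P$, because $105\,(5/3)^4<1000$. For $\hat S=\hat\rho_1I+\hat\rho_2S$, we use the identity
$$\|\hat S-\Sigma^{**}\|^2=(\langle\hat S,I\rangle-\mu)^2+\frac{(\hat\rho_2d^2-\alpha_2)^2}{d^2}.\tag{8}$$

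*A.7.1. Reduction to the residuals.* Complete $V$ to an orthogonal matrix $(V,V_\perp)$. Draw $B$ so that $BZ=L\,\Xi V_\perp^\top$, where $L>0$ and $\Xi$ is an independent standard Gaussian $p\times k$ matrix. Observing $X$ amounts to observing $(YV,\ YV_\perp+L\Xi)$. As $L\to\infty$, the total variation distance between this pair and $(YV,L\Xi)$ tends to zero, by dominated convergence. So it suffices to compare laws of $YV$.

*A.7.2. Two elementary bounds.* Let $\Sigma_0$ be diagonal, with $\lfloor p/2\rfloor$ entries equal to $9/8$ and the others equal to $7/8$.

First compare $\mathcal N(0,\Sigma_0)$ with $\mathcal N(0,(1+\eta)\Sigma_0)$, where $\eta=c/\sqrt{pN}$. The Kullback–Leibler divergence between the laws of $YV$ is at most $pN\eta^2$.

Next compare two mixtures of $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,1.1\,\Sigma_0)$, with weights $1/2$ and $1/2+\eta$ on the second component, where $\eta=c/\sqrt n$. The divergence is at most $Cn\eta^2$.

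In both comparisons, $\mu$ and $\alpha^2$ change by at least $c\eta$. Le Cam's two-point method and (8) give
$$\min(\mathcal R_\alpha,\mathcal R_S)\ge c\Big(\frac1n+\frac1{pN}\Big).\tag{9}$$

*A.7.3. Two priors.* Let $x=p/\ell$, and let $\lambda$ attain the minimum in $J(x)$. For a small absolute constant $c_0$, set
$$\delta=\frac{c_0}{100\sqrt{1+J(x)}},\qquad t_0=\frac{c_0}p,\qquad t_1=\frac{c_0+\delta}p,\qquad\vartheta_0=\frac{c_0}\ell,\qquad\vartheta_1=\vartheta_0-\frac{\delta\lambda}p .$$
Since $|\lambda|/x\le\sqrt{J(x)}$, we have $|\vartheta_1-\vartheta_0|\le\vartheta_0/100$.

Under prior $\iota\in\{0,1\}$, draw $\Sigma=I+U_{t_\iota\wedge\sigma}$. Given $\Sigma$, the errors are iid and are generated as follows. Draw $\zeta_i$ from $\mathcal N(0,\vartheta_\iota)$, clip it to $[-1/8,1/8]$, and draw $y_i\sim\mathcal N(0,\Sigma+\zeta_iI)$. By the symmetry of $\zeta_i$, this error law has covariance $\Sigma$.

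Choose $c_0$ so small that the following three quantities are at most $1/100$, for all $n$ and all $p\ge N$:

- the bound $\pi_{t_\iota}$;
- the total variation bound of Lemma 4 at time $t_\iota$;
- the probability that some $\zeta_i$ is clipped, which is at most $2ne^{-\ell/(256c_0)}$.

Given $\Sigma$ and $\zeta$, the matrix $YV$ has law $\varphi_{\Sigma-I,\,W}$, where $W=\sum_i\zeta_iv_iv_i^\top$ satisfies $\|W\|_{\rm op}\le1/8$. By Lemma 4, the marginal law of $YV$ is within $1/100$ of $\mathbb E\,\varphi_{0,\,W+W_{t_\iota\wedge\sigma'}}$.

Outside an event of probability $2/100$, neither clipping nor stopping occurs. The matrix $W+W_{t_\iota\wedge\sigma'}$ then equals a centered Gaussian element of $\mathrm{Sym}_N$ with covariance form
$$\mathcal C_\iota(A)=t_\iota|A|^2+\vartheta_\iota\sum_i(v_i^\top Av_i)^2 .$$

Let $\mathcal D$ be the symmetric operator that represents $\mathcal C_1-\mathcal C_0$ in the inner product $\mathcal C_0$. Comparing the two terms separately gives
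$$\|\mathcal D\|_{\rm op}\le\frac\delta{c_0}\max\Big(1,\frac{|\lambda|}x\Big).$$
On the hyperplane of traceless matrices, both forms are diagonal in the basis $V^\top A_jV$. So the compression of $\mathcal D$ to this hyperplane has eigenvalues
$$\frac\delta{c_0}\cdot\frac{1-\lambda\tau_j}{1+x\tau_j}.$$
Restoring one row and one column adds at most $2\|\mathcal D\|_{\rm op}^2$ to the squared Hilbert–Schmidt norm. Hence
$$|\mathcal D|^2\le2(\delta/c_0)^2(1+J(x))=2\cdot10^{-4}.$$
The divergence between the two Gaussian laws is at most $|\mathcal D|^2/2$. By Pinsker's inequality, their distance is at most $1/100$. Adding all the errors and using A.7.1, the two marginal laws of $X$ are at total variation distance at most $1/10$.

*A.7.4. Separation.* Let $D'=p(p+1)/2-1$. Unless $\sigma\le t_\iota$, the dispersion $\alpha^2$ coincides with a variable distributed as $t_\iota\chi^2_{D'}/p$. The means of these two variables differ by at least $\delta/2$, and their standard deviations are at most $C/p$.

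Suppose that $\delta\ge C_1/p$, with $C_1$ a large constant. Under each prior, $\alpha^2$ is then within $\delta/16$ of the corresponding mean with probability at least $0.98$. Consequently, every statistic $\hat a$ satisfies
$$\mathbb P\big(|\hat a-\alpha^2|\ge\delta/16\big)\ge1/4\quad\text{under one of the two priors.}\tag{10}$$
Otherwise, choosing the mean nearest to $\hat a$ would give a test whose two errors sum to at most $0.54$, which contradicts A.7.3. Hence $\mathcal R_\alpha\ge c\delta^2$.

If $\delta<C_1/p$, the same bound follows from (9), as $N\le p$. Together with (9), this proves the lower bound on $\mathcal R_\alpha$ for every design.

For $\mathcal R_S$, suppose first that $\delta\ge C_2\varepsilon$, with $C_2\ge C_1$ a large constant. Since $\varepsilon\ge1/p$, (10) applies to $\hat a=\hat\rho_2d^2$. By (2) and (3), $\mathbb Ed^2\le Cp/N$. Markov's inequality and Lemma 1 show that, with probability at least $0.9$,
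$$d^2\le Cp/N\qquad\text{and}\qquad|\alpha_2-\alpha^2|\le\delta/32 .$$
Then (8) gives $\mathcal R_S\ge c\delta^2N/p$.

If $\delta<C_2\varepsilon$, the same bound follows from (9), because Assumption 2 gives $\varepsilon^2\le K_2/n+1/(pN)$. Combining with (9) completes the proof.

*A.8. Proof of Corollary 2*

(i) By Lemma 3(i), $\nu\ge q/(2N)\ge(N-\sqrt{2n})/4$. We apply Theorem 1.

(ii) Here $J(p)\ge q\ge2\eta n$. We apply Theorem 2.

(iii) For almost every $Z$ we have $q=0$, so $J(p/\ell)\to0$ as $p\to\infty$. We apply the lower bound on $\mathcal R_\alpha$ in Theorem 2.

*A.9. Proof of Proposition 1*

The quantity $2q\hat s_f$ is the squared norm of the projection of $MGM$ on $\ker T$. The matrices $Me_ie_i^\top M$ span the orthogonal complement. They have Gram matrix $M\circ M$, and their inner products with $MGM$ form the vector $\varrho$. This gives the formula.

By Lemma 2, $\mathbb E\hat s_f=s$. Since $\mathbb E\|S\|^2=s/p+\beta^2$, the statistic $b^2$ is unbiased. Lemma 2 also gives $\mathbb V[\hat s_f]\le Cp^2\omega/q$. So (5) and (6) hold with $q/\omega$ in place of $\nu$, and the rest of A.4 uses nothing else about the weights.

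For a constant mean, $b^2$ and the estimator of [2, Lemma 9] are symmetric polynomial statistics, both unbiased for $\beta^2$ under every finitely supported law. They are therefore equal [19]. Finally, $d^2-b^2=\hat s_f/p-m^2$, so the two truncations agree.

*A.10. Proof of Theorem 3*

Let $\mathcal F=\sum_iv_i^{\otimes4}$, and let $\mathcal I$ be the full symmetrization of $I_N\otimes I_N$. Then
$$|\mathcal F|^2=H_4,\qquad\mathcal F\bullet\mathcal I=H_2,\qquad|\mathcal I|^2=N(N+2)/3 .$$
So $\Delta$ is the squared distance from $\mathcal F$ to the line spanned by $\mathcal I$. This proves the first assertion.

As a linear system in $((\operatorname{tr}\Sigma)^2,s,\kappa)$, (2) has determinant $\pm N^2(N-1)(N+2)\Delta$. If $\Delta>0$, solving it gives an unbiased estimator of $s$, and hence of $\beta^2$.

Now let $\Delta=0$, and suppose that a function $\hat b$ of $YV$ is unbiased for $\beta^2$. Then $\phi=\operatorname{tr}S^2-p\hat b$ is unbiased for $s$. Let $\Phi(W)$ be the mean of $\phi$ when $YV$ has independent rows, the first with law $\mathcal N(0,I_N+W)$ and the others standard Gaussian. As $\phi$ is integrable for $W=I_N/4$, the function $\Phi$ is smooth near $0$, and we may differentiate under the integral.

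The derivative of a Gaussian density with respect to its covariance, in the direction $W$, is obtained by applying $\frac12\sum_{j,l}W_{jl}\partial_j\partial_l$. Hence
$$\Phi''(0)[W,W]=\Psi\bullet(W\otimes W)$$
for a fully symmetric tensor $\Psi$.

Take errors $y_i\sim\mathcal N(0,I+\zeta_ie_1e_1^\top)$, where the $\zeta_i$ are iid and small. Unbiasedness reads
$$\mathbb E\,\Phi\Big(\sum_i\zeta_iv_iv_i^\top\Big)=(1+\mathbb E\zeta_1)^2+p-1 .$$
With $\zeta_i=\eta$ constant, the terms of order $\eta^2$ give $\Psi\bullet\mathcal I=2$. With $\zeta_i=\pm\eta$ equally likely, they give $\Psi\bullet\mathcal F=0$. But $\mathcal F$ is a positive multiple of $\mathcal I$, a contradiction.

*A.11. Proof of Proposition 2*

The range of $M$ is uniformly distributed. We may thus take $v_i=(n\hat C)^{-1/2}g_i$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^N$ and $\hat C=n^{-1}\sum_ig_ig_i^\top$. We have $\|\hat C-I\|_{\rm op}=O_P(\sqrt{N/n})$, and $|g_i|^2/N\to1$ in probability, uniformly in $i$. So Assumption 2 holds with $K_2=2$, with probability tending to one.

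Let $z_i=g_ig_i^\top-I$, whose covariance operator on $\mathrm{Sym}_N$ is $2\,\mathrm{Id}$. Put
$$\Omega_i=z_i\otimes z_i-2\,\mathrm{Id},\qquad\Gamma=\frac1n\sum_i\Omega_i-\bar z\otimes\bar z .$$
The elements of $\mathcal L$ are the matrices $(g_i^\top Wg_l/n)_{il}$ with $W\bullet\hat C=0$. So the $n\tau_j$ are the eigenvalues of the form $2\,\mathrm{Id}+\Gamma$ on this hyperplane, relative to the squared norm
$$\operatorname{tr}(W\hat CW\hat C)=\big(1+O_P(\sqrt{N/n})\big)|W|^2 .$$

We have $|\bar z|^2=O_P(N^2/n)$. Rudelson's inequality [20] bounds $\mathbb E\|n^{-1}\sum_i\Omega_i\|_{\rm op}$ by $C(\rho+\rho^2)$, where $\rho^2=n^{-1}\log(D+1)\,\mathbb E\max_i|z_i|^2$. Hence
$$\|\Gamma\|_{\rm op}=O_P\big(N\sqrt{\log n/n}\big),$$
which is both $o_P(1)$ and $o_P(N^2/\sqrt n)$. Also $\operatorname{tr}\Gamma=O_P(N^2/\sqrt n)$, because $\mathbb E|z_1|^4\le CN^4$.

Next, $n^{-2}\sum_i|\Omega_i|^2=(1+o_P(1))N^4/n$. The sum $n^{-2}\sum_{i\ne l}\Omega_i\bullet\Omega_l$ has second moment at most $2n^{-2}\,\mathbb E(z_1\bullet z_2)^4$. This is at most $CN^4/n^2$, by Gaussian hypercontractivity and $\mathbb E(z_1\bullet z_2)^2=4(D+1)$. Therefore $|\Gamma|^2=(1+o_P(1))N^4/n$.

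Restricting to the hyperplane, changing the norm, and centering the eigenvalues each change the Euclidean norm of the eigenvalue vector by $o_P(N^2/\sqrt n)$. With $\bar\tau$ the mean of the $\tau_j$, we conclude that
$$\max_j|n\tau_j-2|=o_P(1),\qquad\sum_j(\tau_j-\bar\tau)^2=(1+o_P(1))\frac{N^4}{n^3}.$$
Set $u=\lambda\bar\tau$ in Definition 2. For $p\ge n$, with probability tending to one,
$$J(p)\asymp\frac{n^2}{p^2}\min_u\Big\{D(1-u)^2+u^2\Big(1+\frac{N^4}n\Big)\Big\}\asymp\frac{n^2}{p^2}\Big(1+\frac{N^4}n\Big).$$
Thus $1+J(p)\asymp1+nN^4/p^2\le Cn$, and Theorem 2 gives the result.

## References

[1] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, J. Multivariate Anal. 88 (2004).

[2] B. Oriol, A. Miot, Ledoit-Wolf linear shrinkage with unknown mean, J. Multivariate Anal. (2025); first version on arXiv, 2023.

[3] T. Bodnar, A. K. Gupta, N. Parolya, On the strong convergence of the optimal linear shrinkage estimator for large dimensional covariance matrix, arXiv:1308.2608.

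[4] A. Touloumis, Nonparametric Stein-type shrinkage covariance matrix estimators in high-dimensional settings, arXiv:1410.4726.

[5] S. Utpala, B. K. Sriperumbudur, Shrinkage estimation of higher order Bochner integrals, arXiv:2207.06357.

[6] S. X. Chen, L.-X. Zhang, P.-S. Zhong, Tests for high-dimensional covariance matrices, J. Amer. Statist. Assoc. 105 (2010).

[7] T. Himeno, T. Yamada, Estimations for some functions of covariance matrix in high dimension under non-normality and its applications, J. Multivariate Anal. 130 (2014).

[8] T. Yamada et al., Test for mean matrix in GMANOVA model under heteroscedasticity and non-normality for high-dimensional data, arXiv:2008.04692.

[9] H. Karamikabir, M. Arashi, Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions, arXiv:2607.20576.

[10] C. R. Rao, Estimation of heteroscedastic variances in linear models, J. Amer. Statist. Assoc. 65 (1970).

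[11] E. Dobriban et al., Robust inference under heteroskedasticity via the Hadamard estimator, arXiv:1807.00347.

[12] Y. Chen, Covariance identification from regression residuals, arXiv:2610.41722.

[13] B. Efron, Are a set of microarrays independent of each other?, Ann. Appl. Stat. 3 (2009).

[14] P. D. Hoff, Limitations on detecting row covariance in the presence of column covariance, arXiv:1512.09020.

[15] J. M. Dickey, Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution, Ann. Math. Statist. 38 (1967).

[16] S. N. Ethier, T. G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, 1986.

[17] P. Delsarte, J.-M. Goethals, J. J. Seidel, Spherical codes and designs, Geom. Dedicata 6 (1977).

[18] A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, Proc. London Math. Soc. 75 (1997).

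[19] P. R. Halmos, The theory of unbiased estimation, Ann. Math. Statist. 17 (1946).

[20] M. Rudelson, Random vectors in the isotropic position, J. Funct. Anal. 164 (1999).
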